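\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\avg}{avg}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{The Price of Incremental Column Subset Selection}
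\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incremental method for column subset selection may add columns but never discards one. We quantify what this costs in two models. In the first, the basis that guides the selection arrives in $t$ blocks of $b$ vectors, and $d+p$ columns may be selected, where $d=bt$. We prove that the best worst-case factor for the squared Frobenius error that a deterministic rule can maintain is $x^{(1+o(1))d/p}$, provided that $x=\min\{t,p/b\}\to\infty$ and the number of candidate columns is a sufficiently large polynomial in $d$. A polynomial-time algorithm attains this factor. In the second model the matrix is fixed, and a rule sees only the diagonal of its Gram matrix and the Gram columns that it has selected. We prove that every such rule, even a randomized one, has expected squared error at least $1.04^{k-8}$ times the best rank-$k$ squared error after $k$ pivots, on some matrix of size exponential in $k$. With $p$ extra pivots and $y=k/(p+1)$ large, it loses a factor $\exp(c\sqrt{y/\log y})$ with probability at least $0.9$ on some sufficiently large matrix, whereas volume sampling loses at most $1+y$ in expectation.
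\end{abstract}

\section{Introduction}

Many low-rank approximations are built from the data themselves. For $A$ with $n$ columns, the column subset selection problem (CSSP) asks for a small index set $S$ such that
\[
A\approx P_SA,\qquad P_S=A(:,S)A(:,S)^\dagger .
\]
When all the information is available at once, strong guarantees are known. Volume sampling finds $k+p$ columns whose expected squared Frobenius error is at most $1+k/(p+1)$ times that of the truncated SVD $\llbracket A\rrbracket_k$ \cite{DRVW,GS}. Adaptive randomized pivoting (ARP) \cite{CK} and the algorithm of Osinsky \cite{Os} obtain the factor $k+1$ from an approximate basis of the row space.

In sensor placement and active learning, a column is paid for when it is chosen, often before the final basis is known. Grigori and Xue \cite{GX} address this with multi-stage ARP (MSARP), which receives the basis in blocks of sizes $k_1,\dots,k_t$ and keeps all earlier selections. Their guarantee has the factor $\prod_i(1+k_i)$, which is exponential for small blocks. They interpret the product as the cost of passing from a global method to a greedy one. This raises two questions. Is the loss unavoidable? How many extra columns does it take to remove it?

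We first answer both questions for deterministic rules that receive the basis in blocks. Let all blocks have size $b$, let $d=bt$, and allow $p$ extra columns. Theorem~\ref{thm:law} shows that the optimal worst-case factor $\tau^*$ satisfies
\begin{equation}\label{eq:law}
\log\tau^*=(1+o(1))\,\frac dp\,\log\min\Big\{t,\frac pb\Big\},
\end{equation}
when the minimum tends to infinity and $(d+p)^4/d^2\le n\le d^{O(1)}$. For $p=\varepsilon d$ with fixed $\varepsilon$, the one-shot factor $1+1/\varepsilon$ therefore becomes $t^{1/\varepsilon+o(1)}$. The upper bound comes from a single formula that contains both $\prod_i(1+k_i)$ and $1+d/(p+1)$. As a consequence, suppose that a matrix receives $d$ new rows in $t$ equal batches. To stay within a fixed factor $\tau>1$ of the best rank-$d$ error deterministically, $(1+o(1))\,d\log t/\log\tau$ columns are necessary and sufficient (Theorem~\ref{thm:rows}).

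We then consider greedy methods on a fixed matrix, such as column-pivoted QR and randomly pivoted Cholesky (RPCholesky). They know only the column norms and the inner products with the columns already chosen. Theorem~\ref{thm:greedy} shows that no rule with this information, however it is randomized, has a guarantee that is polynomial in $k$ and independent of $n$ after $k$ pivots. To reach a large factor $\tau$ on matrices of every size, such a rule needs
\[
p+1=\Omega\Big(\frac{k}{\log^2\tau\,\log\log\tau}\Big),
\]
while $p+1\ge k/(\tau-1)$ suffices for volume sampling.

Section~\ref{sec:models} defines the two models and discusses earlier work. Section~\ref{sec:alg} gives the algorithm and the law \eqref{eq:law}. Section~\ref{sec:tol} treats a prescribed precision, and Section~\ref{sec:greedy} treats greedy pivoting. The lower bound in \eqref{eq:law} is proved in the Appendix.

\section{Two Models of Incremental Selection}\label{sec:models}

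All logarithms are natural and $E_S=I(:,S)$. We write $e_r(M)$ for the sum of the principal $r\times r$ minors of $M$, with $e_0=1$ and $e_r=0$ for $r<0$. The determinant of an empty matrix is $1$.

\subsection{Selection for a growing basis}

Let $V$ have $n$ rows and orthonormal columns, and let $B$ have $n$ columns. Define
\[
\cE_B(V,S)=\min\big\{\|B-B(:,S)X\|_F^2:\ V(S,:)^TX=V^T\big\},
\]
with value $+\infty$ if $V(S,:)$ does not have full column rank. If $V(S,:)$ is square, this is the oblique error analyzed in \cite{CK,GX}. For $B=A-AVV^T$ it is an upper bound on $\|A-P_SA\|_F^2$.

The choice $B=I$ describes a matrix with a flat spectral tail. Indeed, for
\begin{equation}\label{eq:flat}
A=\begin{bmatrix}I\\ \mu V^T\end{bmatrix}
\quad\text{we have}\quad
\|A-P_SA\|_F^2\ \uparrow\ \cE_I(V,S)\quad\text{as }\mu\to\infty,
\end{equation}
because the left side is the minimum of $\|I-E_SX\|_F^2+\mu^2\|V^T-V(S,:)^TX\|_F^2$. If $R$ is any basis of $\range V$, minimizing column by column gives
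\begin{equation}\label{eq:EI}
\cE_I(V,S)=\sum_{j\notin S}\big(1+R(j,:)HR(j,:)^T\big),\qquad H=\big(R(S,:)^TR(S,:)\big)^{-1}.
\end{equation}
This is also the least-squares prediction error at the unobserved locations, for sensors in $S$ and independent noise of unit variance.

\begin{definition}[Incremental rule]
Let $V_0$ be empty, and let $V_i$ be obtained by appending $k_i$ orthonormal columns to $V_{i-1}$. Put $d=k_1+\dots+k_t$. An incremental rule with oversampling $p$ produces sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_t$ with $|S_t|\le d+p$, where $S_i$ is a function of $V_i$. For $k_1=\dots=k_t=b$, let
\[
\tau^*(n,b,t,p)=\inf_{\rm rules}\ \sup_{V_t}\ \max_{0\le i\le t}\ \frac{\cE_I(V_i,S_i)}{n}.
\]
\end{definition}

The running time of a rule is not restricted. The term $i=0$ gives $\tau^*\ge1$.

\subsection{Selection by reading columns}

Let $K=A^TA$. Put $\tail_k(K)=\|A-\llbracket A\rrbracket_k\|_F^2$ and
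\[
\err(K,S)=\tr\big(K-K(:,S)K(S,S)^\dagger K(S,:)\big)=\|A-P_SA\|_F^2 .
\]

\begin{definition}[Column-reading rule]
A column-reading rule is given the diagonal of $K$. It chooses indices one at a time, possibly at random, and is shown $K(:,j)$ after choosing $j$. Its output $S$ is the set of all chosen indices.
\end{definition}

In terms of pivoted QR, the rule may make any use of the residual column norms and of the rows of the $R$-factor computed so far. Rules that inspect other entries of $K$, or multiply vectors by $K$, are outside this model.

\subsection{Related algorithms}

\textbf{Volume sampling.}
Deshpande and Rademacher \cite{DR} and Guruswami and Sinop \cite{GS} derandomize volume sampling by minimizing ratios of elementary symmetric polynomials. Our selection step follows their method, and reduces to that of Osinsky \cite{Os} when there is no oversampling. Avron and Boutsidis \cite{AB} treat the one-shot problem for $B=I$.

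\textbf{Randomized pivoting.}
RPCholesky is a column-reading rule with $\E\err(K,S)\le2^k\tail_k(K)$ after $k$ pivots \cite{CETW}. Its residual traces have been controlled through $e_r(K)$ in \cite{DV,Ep,DG}, and we use this idea for our extra columns. Exponential worst cases for particular rules go back to Kahan \cite{Ka}; see \cite{SU,CS} for particular randomized rules. The matrix in Section~\ref{sec:greedy} is a block version of Kahan's with repeated columns, and it applies to all column-reading rules.

\textbf{Nested sampling.}
For a nested sequence of spaces fixed in advance, $O(d\log d)$ recycled random samples give stable weighted least squares \cite{ABC,Mi}. The stabilizing effect of oversampling on empirical interpolation is studied in \cite{PDG}. We are not aware of earlier lower bounds of the form \eqref{eq:law}.

\section{Multi-Stage Selection with Oversampling}\label{sec:alg}

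The error $e_1$ of the residual can double with each new basis vector. We instead control $e_r$ for a large $r$. A new basis vector multiplies $e_r$ by at most $r+1$, which is only $(r+1)^{1/r}$ per direction. An extra column replaces $r$ by $r-1$ and divides $r!\,e_r$ by the current error. Hence the error cannot be large very often.

\subsection{The algorithm}

We store a matrix $N=I-E_SX$ with $N(:,S)=0$, starting from $N=I$ and $S=\emptyset$. For the current basis $V$, let $Q\in\R^{n\times\ell}$ be an orthonormal basis of $\range(N^TV)$, and put
\[
F=BN(I-QQ^T),\qquad M=FF^T,\qquad z_s(N)=e_{s-\ell}(M).
\]
If $\ell=0$, then $V(S,:)^TX=V^T$, and so $\cE_B(V,S)\le\|F\|_F^2=e_1(M)$.

For an index $j$, define
\[
u=\begin{cases}Q\,Q(j,:)^T&\text{if }Q(j,:)\ne0,\\ F^TF(:,j)&\text{otherwise,}\end{cases}
\qquad w_j=u(j).
\]
We call $j$ admissible if $w_j>0$. To \emph{pivot} on $j$ is to add $j$ to $S$ and to replace $N$ by
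\[
N^{(j)}=N-N(:,j)u^T/w_j .
\]
The vector $u$ vanishes on $S$, and $N(:,j)$ is supported on $S\cup\{j\}$. Thus $N^{(j)}$ has the required form.

\begin{algorithm}[H]
\caption{Multi-Stage Selection with Repairs}\label{alg:main}
\begin{algorithmic}[1]
\Require Matrix $B$, integers $q\ge0$ and $D\ge1$, threshold $\tau$; bases $V_1,\dots,V_t$, one per stage
\Ensure Nested index sets $S_1,\dots,S_t$
\Function{Select}{$s,r$}
\While{$s>0$}
\State Among admissible $j$ with $z_{s-1}(N^{(j)})>0$, minimize $z_{s-1+r}(N^{(j)})/z_{s-1}(N^{(j)})$
\State Pivot on $j$, update $Q,\ell,F$, and set $s\gets s-1$
\EndWhile
\EndFunction
\State $N\gets I$, $S\gets\emptyset$, $r\gets D$
\For{$i=1,\dots,t$}
\State Receive $V_i$ and update $Q,\ell,F$
\State \Call{Select}{$\ell+\min\{q,\rank F\},\ r$}
\While{$\|F\|_F^2>\tau\|B\|_F^2$}
\State $r\gets r-1$; \Call{Select}{$1,r$} \Comment{Repair}
\EndWhile
\State $S_i\gets S$
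\EndFor
\end{algorithmic}
\end{algorithm}

The numbers $z_s$ are coefficients of characteristic polynomials, so Algorithm~\ref{alg:main} uses polynomially many arithmetic operations.

\subsection{Analysis}

Both kinds of pivot satisfy the same identity.

\begin{lemma}\label{lem:identity}
For every $s$, summing over admissible $j$ gives $\sum_jw_j\,z_{s-1}(N^{(j)})=s\,z_s(N)$.
\end{lemma}

\begin{proof}
Put $r=s-\ell$ and $f=F(:,j)$, and let $G$ be the gradient of $e_r$ at $M$. We claim that
\begin{equation}\label{eq:onepivot}
w_jz_{s-1}(N^{(j)})=\|Q(j,:)\|_2^2\,e_r(M)+f^TGf .
\end{equation}
Write $N^{(j)}=N\Pi$ with $\Pi=I-I(:,j)u^T/w_j$.

Suppose that $Q(j,:)\neq0$. The new range of $Q$ is $\Pi^T\range Q=\{v\in\range Q:v(j)=0\}$. This is the orthogonal complement of $u$ in $\range Q$, so $\ell$ decreases by one. In the decomposition $BN^{(j)}=F\Pi+BNQQ^T\Pi$, the rows of the second term lie in the new range and those of the first are orthogonal to it. The new $F$ is therefore $F-fu^T/w_j$. Since $Fu=0$ and $\|u\|_2^2=w_j$, the new $M$ is $M+ff^T/w_j$. Minors are affine along a rank-one update, which proves \eqref{eq:onepivot}.

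Suppose that $Q(j,:)=0$. Then $Q$ is unchanged, $w_j=\|f\|_2^2$, and the new $M$ is $PMP$ with $P=I-ff^T/w_j$. In an orthonormal basis that starts with $f/\|f\|_2$, the derivative of $e_r$ with respect to $M(1,1)$ is $e_{r-1}(PMP)$. This again gives \eqref{eq:onepivot}.

The right side of \eqref{eq:onepivot} vanishes for inadmissible $j$. Its sum over all $j$ is $\ell e_r(M)+\tr(GM)=(\ell+r)e_r(M)$, by homogeneity.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $B$ have $n$ columns, and let $q\ge0$ and $D\ge1$ be integers. Suppose that stage $i$ adds at most $k_i$ basis vectors, and run Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:tau}
\tau=\prod_{i=1}^t\prod_{a=1}^{k_i}\Big(1+\frac{D}{q+a}\Big)^{1/D}.
\end{equation}
Then $|S_t|\le d+tq+D-1$, and $\cE_B(V_i,S_i)\le\tau\|B\|_F^2$ for every $i$.
\end{theorem}

\begin{proof}
Consider a call \textsc{Select}$(s,r)$ with $z_s(N)>0$. Apply Lemma~\ref{lem:identity} to $s$ and to $s+r$. It shows that a candidate $j$ exists, and that the minimal ratio is at most $\frac{s+r}{s}z_{s+r}(N)/z_s(N)$. The call ends with $z_0>0$, which means that $\ell=0$ and $z_0=1$. Its final matrix therefore satisfies
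\begin{equation}\label{eq:select}
e_r(M_{\rm new})\le\binom{s+r}{r}\frac{z_{s+r}(N)}{z_s(N)} .
\end{equation}

When $V_i$ arrives we have $N^TV_{i-1}=0$, so $\ell\le k_i$. The arrival can only decrease $M$ in the semidefinite order, and hence can only decrease $e_r(M)$. If $\rank F<q$, the right side of \eqref{eq:select} is zero for the first call of the stage. Otherwise we use $\binom{q+r}{r}e_{q+r}(M)\le e_q(M)e_r(M)$, which follows by expanding the product in the eigenvalues. In both cases the call multiplies $e_r(M)$ by at most
\[
\binom{\ell+q+r}{r}\Big/\binom{q+r}{r}\le\prod_{a=1}^{k_i}\Big(1+\frac D{q+a}\Big).
\]

If $B=0$ there are no repairs, so assume $\|B\|_F=1$. Consider $\Phi=\tau^{D-r}\,r!\,e_r(M)$. Initially $\Phi\le e_1(M)^D=1$. By \eqref{eq:select}, a repair that lowers $r$ to $r-1$ gives $e_{r-1}(M_{\rm new})\le r\,e_r(M)/e_1(M)\le r\,e_r(M)/\tau$. It does not increase $\Phi$. Thus $\Phi\le\tau^D$ after every call. For $r=1$ this says that $e_1(M)\le\tau$, so no further repair occurs. There are at most $D-1$ repairs, and every stage ends with $\ell=0$ and $\|F\|_F^2\le\tau$.
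\end{proof}

For $q=0$ and $D=1$, the factor \eqref{eq:tau} is the product $\prod_i(1+k_i)$ of \cite{GX}. For $t=D=1$ and $q=p$, it is the factor $1+d/(p+1)$ of \cite{GS}. With suitable $q$ and $D$, its logarithm is asymptotically optimal.

\begin{theorem}\label{thm:law}
Let $d=bt$, $m=d+p$ and $x=\min\{t,p/b\}$, and fix a constant $C$. If $x\to\infty$ and $m^4/d^2\le n\le d^C$, then
\[
\log\tau^*(n,b,t,p)=(1+o(1))\,\frac dp\,\log x .
\]
Algorithm~\ref{alg:main} attains the upper bound for every $n$ and every $B$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Take $q=\lfloor p/(t\log x)\rfloor$ and $D=p+1-tq=(1+o(1))p$. The inner product $\prod_{a\le b}(1+D/(q+a))$ is at most $\binom{D+b}{b}\le(e+2ep/b)^b$. It is also at most $(1+D/(q+1))^b\le(1+2t\log x)^b$. The smaller of these bounds gives $\log\tau\le(d/D)(\log x+O(\log\log x))$.
\end{proof}

The lower bound, proved in the Appendix, uses adversaries that defeat every sequence of selections. It therefore also holds for randomized rules if a new block may depend on the indices already selected.

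It does not bound the expected error at a given stage for a randomized rule on a basis fixed in advance. By the domination theorem of Lyons \cite{Ly}, the projection determinantal processes of $V_1,\dots,V_t$ can be realized as nested sets. Add to each set the first $p$ indices outside it in a common random order. The resulting sets are nested, with probabilities proportional to $\det(V_i(S,:)^TV_i(S,:))$. By \cite{AB}, they satisfy $\E\,\cE_I(V_i,S_i)\le(1+d/(p+1))n$ for each $i$.

\section{Fixed-Precision Incremental Selection}\label{sec:tol}

If the tolerance is prescribed, the block sizes and the number of stages need not be known. At each stage, proceed as follows.
\begin{enumerate}
\item While $\ell>0$, pivot on $j$ with probability $\|Q(j,:)\|_2^2/\ell$.
\item While $\|F\|_F^2>\tau\|B\|_F^2$, repair by pivoting on $j$ with probability $\|F(:,j)\|_2^2/\|F\|_F^2$.
\end{enumerate}
The first step alone is MSARP, and the second is RPCholesky on the residual.

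\begin{theorem}\label{thm:random}
Let $\tau\ge1$ and fix $k_1,\dots,k_t$. This procedure satisfies $\cE_B(V_i,S_i)\le\tau\|B\|_F^2$ at every stage. For every integer $D\ge1$,
\[
\mathbb P\big(|S_t|\ge d+D\big)\le\tau^{-D}\prod_{i=1}^t\binom{k_i+D}{k_i},
\]
even if each block depends on the earlier selections.
\end{theorem}

\begin{proof}
The error bound is the stopping condition. Assume $\|B\|_F=1$, let $D-r$ be the number of repairs so far, and stop when $r=0$. During stage $i$, put
\[
\Phi=\tau^{D-r}\,r!\,e_r(M)\binom{\ell+D}{\ell}\prod_{l>i}\binom{k_l+D}{k_l}.
\]
The arrival of a block does not increase $\Phi$. By Lemma~\ref{lem:identity}, a pivot in the first step multiplies $e_r(M)$ by at most $1+r/\ell$ in expectation and lowers $\ell$ by one. A repair gives $\E\,e_{r-1}(M_{\rm new})\le r\,e_r(M)/\tau$. Hence $\Phi$ is a nonnegative supermartingale. It starts at most at $\prod_i\binom{k_i+D}{k_i}$ and is at least $\tau^D$ when $r=0$. Markov's inequality finishes the proof.
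\end{proof}

We next express Theorem~\ref{thm:law} in terms of the usual relative error. Here the rule knows the whole current matrix.

\begin{theorem}\label{thm:rows}
Fix $\tau>1$. Let $A_0$ be arbitrary, let $A_i$ be obtained by appending $b$ rows to $A_{i-1}$, and put $d=bt$. Let $m^*$ be the least integer for which a deterministic rule, seeing $A_0,\dots,A_i$ at stage $i$, can always maintain nested sets with $|S_t|\le m^*$ and
\[
\|A_i-A_i(:,S_i)A_i(:,S_i)^\dagger A_i\|_F^2\le\tau\|A_i-\llbracket A_i\rrbracket_d\|_F^2,\qquad 1\le i\le t,
\]
for matrices of every size. Then $m^*=(1+o(1))\,d\log t/\log\tau$ as $t\to\infty$, uniformly in $b$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. For the upper bound, take $B=A_0-\llbracket A_0\rrbracket_d$. Give Algorithm~\ref{alg:main} a preliminary block spanning the rows of $\llbracket A_0\rrbracket_d$, and then enlarge the basis by the appended rows. At the end of each stage, $\|A_iN\|_F=\|BN\|_F$. Also $\|B\|_F\le\|A_i-\llbracket A_i\rrbracket_d\|_F$, since appending rows cannot decrease singular values. Take $q=0$ and $D=\lceil(1+\eta)d\log t/\log\tau\rceil$. The logarithm of \eqref{eq:tau} is at most
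\[
\frac dD\big(\log(e+eD/d)+\log(e+eD/b)\big)=\frac dD\big(\log t+O(\log\log t)\big),
\]
which is below $\log\tau$ for large $t$. At most $2d+D$ columns are used.

For the lower bound, take $p=\lfloor(1-\eta)d\log t/\log\tau\rfloor$ and $n=(d+p)^4$. For large $t$, the adversary in the proof of Theorem~\ref{thm:law} forces $\cE_I(V_i,S_i)>\tau n$ at some stage $i\ge1$ whenever $|S_t|\le d+p$. It produces only finitely many bases over all possible selections. Present these bases through the matrices \eqref{eq:flat}, with one sufficiently large $\mu$. The error then exceeds $\tau n$ at some stage, while $\|A_i-\llbracket A_i\rrbracket_d\|_F^2=n-d$. Hence $m^*>d+p$.
\end{proof}

\section{Lower Bounds for Randomized Greedy Pivoting}\label{sec:greedy}

In this section the matrix is chosen before the rule draws its random numbers.

\begin{theorem}\label{thm:greedy}
There are absolute constants $c,C,y_0>0$ such that the following holds for every column-reading rule, deterministic or randomized.
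\begin{enumerate}
\item[(a)] If the rule reads at most $k$ columns, there is a positive semidefinite $K$ with unit diagonal, rank $k+1$ and order at most $19^{k/9}+8$ such that
\[
\E\err(K,S)\ge1.04^{\,k-8}\tail_k(K).
\]
\item[(b)] If the rule reads at most $k+p$ columns and $y=k/(p+1)\ge y_0$, there is a positive semidefinite $K$ with unit diagonal, rank greater than $k$ and order at most $k\exp(C\sqrt{y\log y})$ such that, with probability at least $0.9$,
\[
\err(K,S)\ge\exp\big(c\sqrt{y/\log y}\big)\tail_k(K).
\]
\end{enumerate}
\end{theorem}

Part (a) and the bound $2^k$ for RPCholesky show that the best worst-case expected factor with $k$ pivots is $e^{\Theta(k)}$. Part (b) concerns the span of all the columns read, so choosing a subset of them afterwards cannot help.

We construct a matrix in which one column is essential but looks like all the others. Fix integers $b,g\ge1$ and $t\ge0$, and $\beta\in(0,1)$. Put $\gamma=\beta/(1+(b-1)\beta)$. The $b\times b$ matrix $(1+\gamma)I-\gamma\one\one^T$ is positive definite, since its eigenvalue along $\one$ is $\gamma/\beta$. Hence there is a basis $a_1,\dots,a_b$ of $\R^b$ made of unit vectors with mutual inner products $-\gamma$. The vector $a_0=-\beta(a_1+\dots+a_b)$ satisfies
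\[
a_0^Ta_j=-\gamma\quad(1\le j\le b),\qquad\|a_0\|_2^2=b\beta\gamma<1.
\]
Let $\delta=(1-\|a_0\|_2^2)^{1/2}$, let $A^{(0)}=[1]$, and define
\begin{equation}\label{eq:kahan}
A^{(l)}=\begin{bmatrix}a_1\one^T&\cdots&a_b\one^T&a_0\one^T\\0&\cdots&0&\delta A^{(l-1)}\end{bmatrix}.
\end{equation}
Each of the first $b$ blocks of columns is $g$ times as wide as $A^{(l-1)}$. The matrix $A^{(t)}$ has $bt+1$ rows, full row rank, and $(1+bg)^t$ columns of norm one.

A \emph{group} is a maximal set of equal columns of $A^{(t)}$. The first $b$ groups have level $1$, the next $b$ have level $2$, and so on. The last column is the only group of level $t+1$.

\begin{lemma}\label{lem:spectrum}
The smallest of the $bt+1$ squared singular values of $A^{(t)}$ is at most $\delta^{2t}\omega^{-t}$, where $\omega=(1+b\beta)^2/(1+bg)$. All the others are at least $\delta^{2t}$.
\end{lemma}

\begin{proof}
Choose $v\in\R^b$ with $a_j^Tv=1$ for $1\le j\le b$, so that $a_0^Tv=-b\beta$. Define $v^{(0)}=1$ and $v^{(l)}=(v,\ (1+b\beta)v^{(l-1)}/\delta)$. By induction, $(A^{(l)})^Tv^{(l)}=\one$. The last entry of $v^{(t)}$ is $((1+b\beta)/\delta)^t$. Its Rayleigh quotient gives the first claim.

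Let $G_l$ be the Gram matrix of the $bl+1$ distinct columns of $A^{(l)}$. Then
\[
G_l+\gamma\one\one^T=\begin{bmatrix}(1+\gamma)I&0\\0&\delta^2G_{l-1}+(1-\delta^2+\gamma)\one\one^T\end{bmatrix}
\succeq\begin{bmatrix}I&0\\0&\delta^2(G_{l-1}+\gamma\one\one^T)\end{bmatrix}.
\]
Thus $G_t+\gamma\one\one^T\succeq\delta^{2t}I$. By interlacing, at most one eigenvalue of $G_t$ is below $\delta^{2t}$. Repeating columns cannot decrease singular values.
\end{proof}

Let $A$ be block diagonal, with $r$ copies of $A^{(t)}$ and one identity block of order $k-rbt\ge0$. Permute the columns within each copy uniformly and independently, and put $K=A^TA$. Then $\rank K=k+r$ and
\begin{equation}\label{eq:tail}
\tail_k(K)\le r\delta^{2t}\omega^{-t}.
\end{equation}
A group is \emph{read} once one of its columns is read. A copy becomes \emph{spoiled} if one of its groups is read while a group of smaller level in that copy is still unread.

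\begin{lemma}\label{lem:hidden}
For every column-reading rule, each copy remains unspoiled with probability at least $\pi^t$, where $\pi=\prod_{j=1}^bjg/(jg+1)$. Moreover, $1-\pi^t\le t(1+\log b)/g$.
\end{lemma}

\begin{proof}
By \eqref{eq:kahan}, a column of level $s\le t$ has inner product $1-(1+\gamma)\delta^{2(s-1)}$ with every column in another group of level at least $s$. While a copy is unspoiled, each column read from it therefore has the same inner product with all columns of its unread groups.

Condition on the random numbers of the rule, on the permutations of the other copies, and on the sequence of groups read so far in this unspoiled copy, together with their positions. These data determine everything that the rule has seen. The columns of the unread groups are thus still uniformly permuted among the remaining positions.

Reading from a group already read changes nothing. Suppose that the rule reads one of the remaining positions, and that the smallest unfinished level $s\le t$ has $j$ unread groups. Each of these is $g$ times as large as all later levels together. The copy is therefore spoiled with probability $1/(jg+1)$. Each pair $(s,j)$ occurs at most once, which gives the product. The last claim follows from $\sum_{j\le b}1/j\le1+\log b$.
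\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Suppose that the columns read from a copy span a subspace of codimension $\nu$ in $\R^{bt+1}$. By Lemma~\ref{lem:spectrum} and the Eckart--Young theorem, this copy contributes at least $(\nu-1)\delta^{2t}$ to the error. If it is unspoiled and $\nu\ge1$, its last column is unread. That column has last entry $\delta^t$, while all other columns have last entry zero, so the copy contributes at least $\delta^{2t}$. Each unread identity column contributes $1\ge\delta^{2t}$.

(a) Take $r=1$, $b=9$, $g=2$, $\beta=0.99$ and $t=\lfloor k/9\rfloor$. Since $k$ columns cannot span the range of $A$, the error is at least $\delta^{2t}$ whenever the copy is unspoiled. By \eqref{eq:tail} and Lemma~\ref{lem:hidden}, the expected ratio is at least $(\pi\omega)^t$. Here
\[
\pi=\frac{2\cdot4\cdots18}{3\cdot5\cdots19}>0.283,\qquad\omega=\frac{9.91^2}{19}>5.16,\qquad\pi\omega>1.46>1.04^9 .
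\]
As $9t\ge k-8$, the claim holds on average over the permutation, and hence for one fixed permutation.

(b) Take $r=2(p+1)$, $\beta=1/2$, $g=\lceil C_1t\log(t+1)\rceil$ and $b=12g$. Choose the absolute constant $C_1$ so that $g\ge40t(1+\log b)$ for all $t\ge1$. Let $t$ be the largest integer with $2bt\le y$. Then $rbt\le k$, $t=\Theta(\sqrt{y/\log y})$, and $\omega\ge b/(4g)=3$. The order of $K$ is at most $k+r(1+bg)^t\le k\exp(C\sqrt{y\log y})$.

An unspoiled copy contributes at least $\nu\delta^{2t}/2$, and a spoiled one at least $(\nu-1)\delta^{2t}/2$. The codimensions, including that of the identity block, sum to at least $r-p\ge r/2$. By Lemma~\ref{lem:hidden}, the expected number of spoiled copies is at most $r/40$. With probability at least $0.9$ there are at most $r/4$ of them, and then
\[
\err(K,S)\ge\frac r8\,\delta^{2t}\ge\frac{3^t}{8}\tail_k(K).
\]
Again we can fix the permutations by averaging.
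\end{proof}

The product of \cite{GX} is visible in this construction already for matrices of polynomial size. Fix $t$ and take $k=bt$, $r=1$, $\beta=1/2$ and $g=\lceil10t(1+\log b)\rceil$. Every rule that reads $k$ columns then loses a factor $(b/(4g))^t$ with probability at least $0.9$. This is $(1+b)^t$ up to a power of $\log b$. We do not know whether the square root in part (b) is optimal.

\appendix
\section{Proof of the Lower Bound in Theorem~\ref{thm:law}}

We use two adversaries. Each supplies new vectors that vanish on all indices selected so far, and obtains $V_i$ from them by Gram--Schmidt. Both rely on the following identity.

\begin{lemma}\label{lem:det}
Let $L$ have full column rank, and put
\[
L'=\begin{bmatrix}L&0\\X&Y\end{bmatrix},\qquad\Sigma=I+X(L^TL)^{-1}X^T .
\]
Then $\det(L'^TL')=\det(L^TL)\det\Sigma\,\det(Y^T\Sigma^{-1}Y)$. If $Y$ has $r$ more rows than columns, then $\det\Sigma\,\det(Y^T\Sigma^{-1}Y)$ is at most $\det(Y^TY)$ times the product of the $r$ largest eigenvalues of $\Sigma$.
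\end{lemma}

\begin{proof}
The leading block $L^TL+X^TX$ of $L'^TL'$ has determinant $\det(L^TL)\det\Sigma$. Its Schur complement is $Y^T\Sigma^{-1}Y$ by the Woodbury formula. The inequality is Cauchy interlacing for the compression of $\Sigma^{-1}$ to $\range Y$.
\end{proof}

\subsection{A Gaussian adversary}

The first adversary makes the selected rows form a block triangular Gaussian matrix. Square triangular Gaussian matrices are known to be badly conditioned \cite{VT}. To handle the extra rows, we estimate one determinant in two ways, one of which is the classical beta decomposition of Wilks' statistic \cite{Mu}.

We use two standard facts. An $n'\times d$ standard Gaussian matrix with $n'\ge d$ has $\sigma_{\min}\ge\sqrt{n'}-\sqrt d-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}. A $\sqrt v$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\E e^{s(Z-\E Z)}\le e^{s^2v/2}$ \cite{BLM}.

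\begin{proposition}\label{prop:gauss}
Let $m=d+p$, $\alpha=m/n\le1/100$, $\Lambda=3m\log n$ and
\[
\theta=\Big(\sqrt{1-\alpha}-\sqrt\alpha-\sqrt{2\alpha\log(e^3/\alpha)}\Big)^2 .
\]
Let $D,h\ge1$ be integers, let $\lambda>0$, and put $v=\min\{1,\lambda\}$. If
\begin{equation}\label{eq:condition}
(p+D)\lambda+2d+2\sqrt{2tv\Lambda}+\frac\Lambda h<d\log\Big(1+\frac{D}{m/t+2h}\Big),
\end{equation}
then $\tau^*(n,b,t,p)\ge\theta e^\lambda$.
\end{proposition}

\begin{proof}
Let $W=[W_1,\dots,W_t]\in\R^{n\times d}$ be standard Gaussian, with blocks of width $b$. At stage $i$ the adversary supplies $W_i$ with the rows in $S_{i-1}$ set to zero. We will fix one $W$ that works against every sequence of selections.

For a finite error, $T_i=S_i\setminus S_{i-1}$ must have size $m_i=b+p_i$ with $p_i\ge0$. Enlarging $T_t$ does not increase the error, so we assume $\sum_{i\le t}p_i=p$. Call such a sequence $(T_1,\dots,T_t)$ a history. There are at most $\binom nmt^m\le n^{2m}$ histories.

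Fix a history, independently of $W$. The selected rows after stage $i$ form
\[
L_i=\begin{bmatrix}L_{i-1}&0\\X_i&Y_i\end{bmatrix},\qquad X_i=[W_1,\dots,W_{i-1}](T_i,:),\quad Y_i=W_i(T_i,:).
\]
All the $X_i$ and $Y_i$ are independent standard Gaussian matrices. For the analysis, append an independent standard Gaussian $X_{t+1}\in\R^{D\times d}$ to $L_t$, call the result $L_{t+1}$, and put $m_{t+1}=p_{t+1}=D$. Define
\[
H_i=(L_i^TL_i)^{-1},\qquad\rho_i=1+\tr H_i,\qquad\Delta=\frac{\det(L_{t+1}^TL_{t+1})}{\prod_{i\le t}\det(Y_i^TY_i)},
\]
with $\rho_0=1$. These quantities exist almost surely.

\emph{Step 1: a lower bound on $\Delta$.} Compute the determinants by Gram--Schmidt from the last column to the first. Consider column $a$ of block $i$, and condition on all later columns. It is a standard Gaussian vector in the space of vectors supported on the rows of stages $i,\dots,t+1$. The later columns lie in this space. Let $\mathcal N$ be their orthogonal complement in it. Its dimension is $a+p_i+\nu$, where $\nu=p_{i+1}+\dots+p_{t+1}\ge D$.

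The column contributes to the numerator of $\Delta$ the squared norm of its projection onto $\mathcal N$. It contributes to the denominator the squared norm of its projection onto the vectors of $\mathcal N$ that are supported on $T_i$. These form a subspace of dimension $a+p_i\le m_i$. The second contribution divided by the first has law $\mathrm{Beta}((a+p_i)/2,\nu/2)$, with $h$th moment
\[
\prod_{s=0}^{h-1}\frac{a+p_i+2s}{a+p_i+\nu+2s}\le\Big(1+\frac D{m_i+2h}\Big)^{-h}.
\]
Multiply these conditional moments and apply Markov's inequality to $\Delta^{-h}$. By the convexity of $u\mapsto\log(1+D/u)$, we obtain, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:backward}
\log\Delta\ge d\log\Big(1+\frac D{m/t+2h}\Big)-\frac\Lambda h .
\end{equation}

\emph{Step 2: an upper bound on $\Delta$.} Put $\Sigma_i=I+X_iH_{i-1}X_i^T$ and $Z_i=\tr(\Sigma_i^{1/2})/\sqrt{\rho_{i-1}}$. Apply Lemma~\ref{lem:det}, and use $\log u\le\log\rho+2(\sqrt{u/\rho}-1)$ for each of the $p_i$ largest eigenvalues of $\Sigma_i$. This gives
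\begin{equation}\label{eq:forward}
\log\Delta\le\sum_{i=1}^{t+1}p_i\log\rho_{i-1}+2d+2\sum_{i=1}^{t+1}(Z_i-m_i).
\end{equation}
Condition on the earlier stages. Then $\E\tr\Sigma_i=m_i\rho_{i-1}$ and $\tr(\Sigma_i^{1/2})\le(m_i\tr\Sigma_i)^{1/2}$, so $\E Z_i\le m_i$. Moreover, $\tr(\Sigma_i^{1/2})$ is the nuclear norm of $[I,\ X_iH_{i-1}^{1/2}]$, and $\|XH^{1/2}\|_*\le\|X\|_F(\tr H)^{1/2}$. Thus $Z_i$ is $\sqrt{v_i}$-Lipschitz in $X_i$, where $v_i=1-1/\rho_{i-1}$. Multiply the conditional exponential moments with $s=\sqrt{2\Lambda/(tv)}$. Except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
\sum_{i=1}^{t+1}(Z_i-m_i)\le\frac\Lambda s+\frac s2\sum_{i=1}^{t+1}v_i .
\end{equation}

\emph{Step 3: fixing $W$.} Take $u^2=2m\log(e^3/\alpha)$ in the singular value bound, and use $\binom nm\le(e/\alpha)^m$. Except with probability $e^{-2m}$, deleting any $m$ rows of $W$ leaves a matrix with $\sigma_{\min}^2\ge\theta n$. Since $e^{-2m}+2n^{2m}e^{-\Lambda}<1$, we can fix $W$ and $X_{t+1}$ with this property such that \eqref{eq:backward} and \eqref{eq:conc} hold for all histories.

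The rows outside $S_t$ are never modified. By \eqref{eq:EI},
\[
\cE_I(V_i,S_i)\ge n-m+\theta n\tr H_i\ge\theta n\rho_i .
\]
Suppose that some history has $\cE_I(V_i,S_i)\le\theta e^\lambda n$ for all $i$. Then $\log\rho_i\le\lambda$ and $v_i\le v$. As $v_1=0$, the right side of \eqref{eq:conc} is at most $\sqrt{2tv\Lambda}$. Now \eqref{eq:backward} and \eqref{eq:forward} contradict \eqref{eq:condition}.
\end{proof}

\subsection{An adversary for few extra columns}

The union bound above is too costly when both $b$ and $p$ are small. The second adversary rescales the rows so that no pivot is much better than another.

\begin{proposition}\label{prop:scaled}
Let $n_0=\lfloor n/b\rfloor\ge2(d+p)+2$, and let $D$ be an integer with $1\le D\le n_0/(16\log n_0)$. Then
\[
\log\big(2n\,\tau^*(n,b,t,p)\big)\ge\frac{t\log(D/1100)}{p/b+D+1}.
\]
\end{proposition}

We first record an anticoncentration estimate.

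\begin{lemma}\label{lem:small}
Let $G\succeq0$ with $\tr G=1$. Fix an entry $\xi_j$ with $0<|\xi_j|\le1$, and let the other entries of $\xi$ be independent and uniform on $[-1,1]$. Then $\E(\xi^TG\xi/\xi_j^2)^{-1/4}\le400^{1/4}$.
\end{lemma}

\begin{proof}
By convexity we may assume $G=aa^T$ with $\|a\|_2=1$. Write $Y=a^T\xi/\xi_j=a_j+X$ and $\sigma^2=1-a_j^2$. If $\sigma=0$, then $|Y|=1$. Otherwise $X$ has a symmetric log-concave density $\varphi$, so $\varphi(u)\le1/(2|u|)$. Ball's theorem that hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ba} gives $\varphi\le1/(\sqrt2\sigma)$.

Either $\sigma$ or $|a_j|$ is at least $1/\sqrt2$. In both cases the density of $Y$ on $[-1/5,1/5]$ is at most $1$. Hence $\mathbb P(|Y|\le u)\le5u$ for all $u>0$, and $\E|Y|^{-1/2}\le2\sqrt5=400^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scaled}]
Suppose that a rule keeps $\cE_I(V_i,S_i)\le\bar E$ for $0\le i\le t$. Choose $b$ disjoint sets of $n_0$ rows. At each stage the adversary supplies one vector supported on each set, so the rule must select a new index in each set. Some set receives at most $p/b$ extra indices in total. The adversary acts in the same way on every set, and we now work within one of them.

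Let $R$ contain the vectors supplied so far, and let $S$ and $U$ be the selected and unselected indices. We always have $|U|-1\ge n_0/2$. With $H$ as in \eqref{eq:EI}, put $\Gamma=I+R(U,:)HR(U,:)^T$, so that $\tr\Gamma\le\bar E$. For $J\subseteq U$, define
\[
f(J)=\log\det\Gamma(J,J)=\log\frac{\det\big(R(S\cup J,:)^TR(S\cup J,:)\big)}{\det\big(R(S,:)^TR(S,:)\big)} .
\]
The function $f$ is nondecreasing. By Fischer's inequality, adding one index increases it by at most $\log\bar E$. Let $\Psi$ be the average of $f$ over the $D$-subsets of $U$. Initially $\Psi=0$, and always $\Psi\le D\log\bar E$.

Let $\psi_j$ be the average of $f$ over the $D$-subsets that contain $j$. A uniform $D$-subset of $U$ contains a uniform $(D-1)$-subset of $U\setminus\{j\}$: delete $j$ if it is present, and a random element otherwise. Therefore
\begin{equation}\label{eq:psi}
\avg_{j\in U}\psi_j=\Psi,\qquad\psi_j\le\Psi+\log\bar E .
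\end{equation}

\emph{Step 1: the new vector.} Let $u$ vanish on $S$, and put $u_j=e^{\psi_j/2}\xi_j$ on $U$, with independent $\xi_j$ uniform on $[-1,1]$. For nonempty $J\subseteq U$, define
\[
\phi(J)=u(J)^T\adj\big(\Gamma(J,J)\big)u(J).
\]
By Lemma~\ref{lem:det}, this is the Gram determinant of $[R,u](S\cup J,:)$ divided by that of $R(S,:)$. In particular, $\phi$ is nondecreasing.

Fix $j\in U$. Let $J$ range over the $D$-subsets of $U\setminus\{j\}$, and put $J^+=J\cup\{j\}$. As a quadratic form in $\xi$, $\phi(J^+)$ has trace $c_J=\sum_{a\in J^+}\exp(\psi_a+f(J^+\setminus\{a\}))$. Dropping the term $a=j$ and using the arithmetic--geometric mean inequality,
\[
\log c_J\ge\log D+\avg_{a\in J}\big(\psi_a+f(J^+\setminus\{a\})\big).
\]
When we also average over $J$, the index $a$ is uniform on $U\setminus\{j\}$, and $J^+\setminus\{a\}$ is a uniform $D$-set containing $j$. By \eqref{eq:psi},
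\begin{equation}\label{eq:trace}
\avg_J\log c_J\ge\log D+\Psi-\frac{2\log\bar E}{n_0}+\psi_j .
\end{equation}

Put $\zeta_J=\phi(J^+)/(\xi_j^2c_J)$ and $s=\lfloor(|U|-1)/D\rfloor>4\log n_0$. Following Hoeffding \cite{Ho}, write $\avg_J\log\zeta_J$ as an average, over families of $s$ disjoint sets $J$, of the mean over the family. Given $\xi_j$, the terms within a family are independent. Jensen's inequality and Lemma~\ref{lem:small} give
\[
\E\exp\Big(-\frac s4\avg_J\log\zeta_J\Big)\le400^{s/4}.
\]
Since $1100/400>e$, the event $\avg_J\log\zeta_J<-\log1100$ has probability at most $e^{-s/4}<1/n_0$. We fix $\xi$, with nonzero entries, that avoids this event for every $j$. The term $\psi_j$ in \eqref{eq:trace} cancels against $u_j^2$, and so for every $j\in U$,
\begin{equation}\label{eq:gain}
\avg_J\log\frac{\phi(J^+)}{u_j^2}\ge\Psi+\log\frac D{1100}-\frac{2\log\bar E}{n_0}.
\end{equation}

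\emph{Step 2: the response of the rule.} Suppose that the rule adds $T\subseteq U$, and let $j\in T$ maximize $|u_j|$. Then
\[
\phi(T)\le|T|\,u_j^2\bar E^{|T|-1}\le u_j^2(2\bar E)^{|T|-1}.
\]
The new value $\Psi'$ is the average of $\log(\phi(T\cup J')/\phi(T))$ over the $D$-subsets $J'$ of $U\setminus T$. Given a uniform $J$ as above, extend $J\setminus T$ at random to such a set $J'$. Then $J'$ is uniform and $J^+\subseteq T\cup J'$. Monotonicity of $\phi$ and \eqref{eq:gain} give
\[
\Psi'\ge\Psi+\log\frac D{1100}-\Big(|T|-1+\frac2{n_0}\Big)\log(2\bar E).
\]
Sum over the $t$ stages in a set with at most $p/b$ extra indices. Since $2t\le n_0$ and the final value of $\Psi$ is at most $D\log\bar E$, we obtain $t\log(D/1100)\le(p/b+D+1)\log(2\bar E)$.
\end{proof}

\subsection{Completion of the proof}

Since $d\ge t\ge x$ and $p\ge x$, both $d$ and $p$ tend to infinity. The assumption on $n$ gives $\alpha\le d^2/m^3$. Hence $\alpha\le1/100$ eventually, and
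\[
|\log\theta|=O\big(\sqrt{\alpha\log(e^3/\alpha)}\big)=o(d/p).
\]

\emph{Case 1: $b\ge\log n$.} Fix $\eta\in(0,1)$ and put $\kappa=m/d$. Apply Proposition~\ref{prop:gauss} with
\[
D=\lceil p/\log x\rceil,\qquad h=\lceil\Lambda/d\rceil\le4\kappa b,\qquad\lambda=(1-\eta)\frac dp\log x .
\]
We have $m/t=\kappa b$ and $p/(\kappa b)\ge x/2$. The right side of \eqref{eq:condition} is therefore at least $d\log(x/(18\log x))$. Considering $p\le d$ and $p>d$ separately shows that $\kappa v\le2\log x$, and so $2tv\Lambda\le12d^2\log x$. The left side of \eqref{eq:condition} is thus $(1-\eta+o(1))d\log x$. The condition holds eventually, and $\log\tau^*\ge(1-\eta-o(1))(d/p)\log x$.

\emph{Case 2: $b<\log n$ and $p\ge\sqrt d$.} Merge consecutive stages into blocks of size $b'=b\lceil(\log n)/b\rceil$, which lies between $\log n$ and $2\log n$. Put $t'=\lfloor d/b'\rfloor$, $d'=b't'$ and $p'=m-d'$. A rule for $(b,t,p)$ gives a rule for $(b',t',p')$ whose factor is no larger. Since $\log n=O(\log d)$, we have $d'\sim d$, $p'\sim p$ and $\log\min\{t',p'/b'\}\sim\log x$. The numbers $m$ and $\theta$ are unchanged, so the argument of Case 1 applies.

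\emph{Case 3: $b<\log n$ and $p<\sqrt d$.} Here $x=p/b$. Since $n\ge d^2$, Proposition~\ref{prop:scaled} applies with $D=\lceil x/\log x\rceil$ and gives
\[
\log(2n\tau^*)\ge(1-o(1))\frac tx\log x=(1-o(1))\frac dp\log x .
\]
The term $\log(2n)=O(\log d)$ is negligible because $d/p>\sqrt d$. \qed

\end{document}
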